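# Couplings, sampling rates and limit theorems of optimization models with multivariate stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in which a $d$-dimensional outcome must dominate a benchmark for all nondecreasing concave utilities, exactly or up to a tolerance. We assume compact data, a uniform dominance condition, and a benchmark density comparable to a power of a concave function on a convex body. Let $e(N)$ be the increase of the exactly penalized optimal value when dominance must be certified by a coupling with density at most $N$. We show that $e$ determines the polynomial rate of the empirical optimal value under independent sampling, down to $n^{-1/2}$. If the solution is unique and $e(N)=O(N^{-1/2}(\log N)^{-2})$, a $\sqrt n$ limit theorem holds, whatever $d$ is. Under independent sampling, $e(N)=O(N^{-1/2})$ is necessary for it.

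## 1. Introduction and contents

Models with dominance constraints are usually solved by sampling. For scalar outcomes, Dentcheva and Römisch [4] derived stability estimates and a $\sqrt n$ limit theorem for the optimal value, and asked for multivariate extensions. For vector outcomes, the order shared by all risk-averse decision makers is generated by all nondecreasing concave utilities. The Lipschitz ones have metric entropy of order $\eta^{-d/2}$ at precision $\eta$ [3]. Hence the Donsker class approach works only for $d\le3$, and entropy bounds give the rate $n^{-2/d}$ for $d\ge5$.

Earlier work:

- Dominance of linear scalarizations is studied in [5], and its sample approximation in [9]. Other relaxations with finite-sample guarantees appear in [13].
- For multivariate concave utilities, formulations, duality and sampling schemes are developed in [2, 8].
- Wasserstein stability gives rates of order $n^{-1/d}$ for the empirical distance to the convex order [1, 11]. A central limit theorem for the Wasserstein projection is the subject of [15].
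- Empirical optimal transport is known to converge faster when one marginal has low dimension [10].

We determine the rate for the individual model. It depends on how diffuse a Strassen coupling of outcome and benchmark can be near the optimum. Let $v$ and $v_n$ be the true and empirical optimal values, and let $e(N)$ be the deterministic excess defined in (4). Under assumptions (A1)–(A3) below and independent sampling, we prove, up to terms $O_P(n^{-1/2})$,
$$e(n)\ \le\ v_n-v\ \le\ C\sum_{2\le 2^j\le n/\log n}\sqrt{j2^j/n}\;e(2^j).$$
If $\sum_j\sqrt{j2^j}\,e(2^j)<\infty$ and the solution is unique, then $\sqrt n(v_n-v)$ converges in distribution. The sum is finite in every dimension if, for example, one optimal coupling has a density in $L^p$ with $p>3/2$. On the other hand, a shadow utility with Hessian rank $r\ge5$ in the interior of the benchmark's support forces an error of order at least $n^{-2/r}$.

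Contents:

1. The model, couplings and duality (Sections 2–4)
2. Structure of couplings and a stability result (Sections 5–6)
3. Rates and limit theorems for empirical approximations (Section 7)
4. Estimates of the excess and examples (Section 8)

## 2. Optimization models with multivariate dominance constraints

Let $\mathcal U$ be the set of nondecreasing concave functions $u:\mathbb R^d\to\mathbb R$ with $u(0)=0$ and Euclidean Lipschitz constant at most 1. It is compact for locally uniform convergence. For bounded random vectors, $X\succeq Y$ means $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in\mathcal U$. For $\varepsilon\ge0$ we consider
$$v=\min\{f(x):x\in D,\ \mathbb D(x)\le\varepsilon\},\qquad \mathbb D(x):=\max_{u\in\mathcal U}\mathbb E[u(Y)-u(G(x,\xi))].\tag{1}$$
For $\varepsilon=0$ the constraint is $G(x,\xi)\succeq Y$. For $\varepsilon>0$ it is a transport relaxation in the spirit of [6].

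Let $\mu$ and $\nu$ be the laws of $\xi$ and $Y$. The following assumptions are in force throughout.

**(A1)** The set $D\subset\mathbb R^m$ is convex and compact, $f:\mathbb R^m\to\mathbb R$ is convex, and the random vector $\xi$ has compact support $\Xi$. The map $G:D\times\Xi\to\mathbb R^d$ is continuous. Its components are concave and uniformly Lipschitz in $x$.

**(A2)** The law $\nu$ has a density $q$ supported on a convex body $\Upsilon$. There $c\psi^\alpha\le q\le C\psi^\alpha$ for some $\alpha\ge0$ and some concave $\psi\ge0$.

**(A3)** *Uniform dominance condition.* There is $\bar x\in D$ such that either

- (a) $\varepsilon>0$ and $\mathbb D(\bar x)<\varepsilon$, or
- (b) $\varepsilon=0$, $G(D\times\Xi)\subset\operatorname{int}\Upsilon$, and $G(\bar x,\xi)\succeq Y+\beta\mathbf 1$ for some $\beta>0$.

Here and below, $c$ and $C$ are positive constants depending only on the model and on the penalty parameter fixed in Section 4. We write $\nu h=\int h\,d\nu$.

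Assumption (A2) covers densities bounded above and below on a convex body and, by Brunn's theorem, their surjective linear images. The outcomes need not have densities. Concavity of $\psi$ gives
$$\nu\big((1-t)y+tA\big)\ge c\,t^{d+\alpha}\nu(A)\qquad(y\in\Upsilon,\ A\subset\Upsilon\text{ Borel},\ 0<t\le1).\tag{2}$$

Let $(\xi_i,Y_i)$, $i\le n$, be i.i.d. copies of $(\xi,Y)$ with empirical marginals $\mu_n,\nu_n$. Using these in (1) defines $\mathbb D_n$ and $v_n$. We speak of *independent sampling* if $\xi$ and $Y$ are independent. This is assumed only where stated.

## 3. Couplings associated to $\succeq$

For a coupling $\pi$ of $\mu$ and $\nu$, put
$$\Delta(x,\pi):=\mathbb E_\pi\big|[\mathbb E_\pi(Y\mid\xi)-G(x,\xi)]_+\big|=\sup_a\mathbb E_\pi\big[a(\xi)^\top(Y-G(x,\xi))\big].\tag{3}$$
The positive part is taken componentwise, and $a$ ranges over the continuous maps $\Xi\to\mathbb R^d_+$ with $|a|\le1$. The following form of Strassen's theorem is known [16, 7]. We include the proof because we need its discrete version.

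**Proposition 1.** We have $\mathbb D(x)=\min_\pi\Delta(x,\pi)$. Moreover, with $X_i=G(x,\xi_i)$,
$$\mathbb D_n(x)=\min\sum_i\Big|\Big[\sum_l\pi_{il}(Y_l-X_i)\Big]_+\Big|,$$
where the minimum is over nonnegative matrices with row and column sums $1/n$.

**Proof.** In both formulas, "$\le$" follows from Jensen's inequality and $u(z)-u(z')\le|[z-z']_+|$.

By the minimax theorem and linear programming duality, the discrete minimum equals the maximum of $\frac1n\sum_lg_l-\frac1n\sum_ib_i$ subject to
$$g_l\le b_i+a_i^\top(Y_l-X_i),\qquad a_i\ge0,\quad|a_i|\le1.$$
The utility $u=\min_i\{b_i+a_i^\top(\cdot-X_i)\}$ satisfies $u(Y_l)\ge g_l$ and $u(X_i)\le b_i$. This proves the second formula.

The first follows by taking a weak limit of optimal empirical couplings. Indeed, $\mathbb D_n(x)\to\mathbb D(x)$ a.s. by compactness of $\mathcal U$, and (3) is weakly lower semicontinuous in $\pi$. ∎

## 4. Exact penalties, duality and shadow utilities

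**Proposition 2.** There is $\Lambda_0$ such that, for $\Lambda>\Lambda_0$, problem (1) has the same value and solutions as $\min_D\{f+\Lambda[\mathbb D-\varepsilon]_+\}$. With probability tending to one, the same holds for the empirical problem.

**Proof.** It suffices to find convex functions $\Gamma,\Gamma_n$ with
$$[\mathbb D-\varepsilon]_+=[\Gamma]_+,\qquad[\mathbb D_n-\varepsilon]_+=[\Gamma_n]_+,\qquad\Gamma_n(\bar x)\to\Gamma(\bar x)=:-2b<0\ \text{ a.s.}$$
Indeed, let $\Gamma_n(\bar x)\le-b$ and $\Gamma_n(x)>0$. Moving $x$ towards $\bar x$ by the fraction $\Gamma_n(x)/(\Gamma_n(x)+b)$ gives a feasible point. It raises $f$ by at most $\Lambda_0\Gamma_n(x)$, where $\Lambda_0=(\max_Df-\min_Df)/b$. The same applies to $\Gamma$.

In case (a), take $\Gamma=\mathbb D-\varepsilon$ and $\Gamma_n=\mathbb D_n-\varepsilon$.

In case (b), put $R=G(D\times\Xi)$. Let $\mathcal U_0$ consist of those $u\in\mathcal U$ that have a supergradient of norm 1 at some point of $R$. Define $\Gamma,\Gamma_n$ like $\mathbb D,\mathbb D_n$, as suprema over $\mathcal U_0$. For $u\in\mathcal U$, the minimum of its supporting affine functions at points of $R$ majorizes $u$ and equals $u$ on $R$. Up to a constant, this minimum is an element of $\mathcal U_0$ times a factor in $[0,1]$. Hence $\mathbb D=[\Gamma]_+$ and $\mathbb D_n=[\Gamma_n]_+$.

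If $u\in\mathcal U_0$ has a unit supergradient at $z\in R$, then $u(y+\beta\mathbf 1)\ge u(z)\ge u(y)+\beta/2$ for $y\in z-[\beta/2,\beta]^d$. After decreasing $\beta$, these cubes have $\nu$-measure at least $c$, uniformly in $z$. Thus $\Gamma(\bar x)\le-c\beta/2$. Convergence of $\Gamma_n(\bar x)$ follows from compactness of $\mathcal U$. ∎

We fix $\Lambda>\Lambda_0$ and write $\tilde v_n$ for the penalized empirical value. Then $\mathbb P(\tilde v_n=v_n)\to1$.

On the convex compact set $\mathcal W=\{w=(\lambda,u):0\le\lambda\le\Lambda,\ u\in\lambda\mathcal U\}$ define the Lagrangian
$$L(x,w)=f(x)-\lambda\varepsilon+\mathbb E[u(Y)-u(G(x,\xi))],$$
and let $L_n$ be its empirical version. By the minimax theorem, $L$ and $L_n$ have saddle points on $D\times\mathcal W$, with values $v$ and $\tilde v_n$. The dual solution set is $\mathcal W^*=\{w:\min_DL(\cdot,w)=v\}$. Following [4], we call its utility components *shadow utilities*.

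**Definition.** For $N\ge1$, let $\Pi_N$ be the set of couplings $\pi\le N\,\mu\otimes\nu$. The *excess* of the model is
$$e(N):=\inf\big\{f(x)+\Lambda[\Delta(x,\pi)-\varepsilon]_+:x\in D,\ \pi\in\Pi_N\big\}-v.\tag{4}$$

The excess is finite and nonincreasing. It is nonnegative by Propositions 1 and 2. Density bounds of this kind are the capacity constraints of [12].

## 5. Structure of couplings with bounded density

The conditional laws of $\pi\in\Pi_N$ may put very little mass on distant points. Such laws are hard to reproduce from a sample. A quadratic regularization (compare [14]) removes this defect, because its potential turns out to be convex.

**Lemma 3.** Let $\pi\in\Pi_N$ and $0<\eta\le1$. Up to a null set, $\Xi$ can be partitioned into at most $C\eta^{-d}$ sets $A_a$ with $p_a=\mu(A_a)>0$, and there are functions $k_a\ge0$ on $\Upsilon$, such that:

1. $\nu k_a=1$ and $\sum_ap_ak_a\equiv1$. The barycenter $z_a=\int yk_a\,d\nu$ is within $\eta$ of $\mathbb E_\pi(Y\mid\xi)$ on $A_a$.
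2. $k_a=[\varphi_a-g]_+/\tau_a$, with $\varphi_a$ affine, $\tau_a>0$, and one convex function $g$.
3. $k_a\le CN$. If $\ell$ is affine and $k_a(y)>0$, then $|\ell(y)|\le C\|\ell\|_a$, where $\|\ell\|_a^2:=\nu(k_a\ell^2)$.

**Proof.** Partition $\Upsilon$ into at most $C\eta^{-d}$ sets of diameter at most $\eta/2$. Let $A_a$ be their nonnull preimages under $\mathbb E_\pi(Y\mid\xi)$. Take the conditional $\nu$-density of $Y$ given $\xi\in A_a$, and mix it with the constant 1, using a small common weight. This gives functions $k_a^0\le N$ that are bounded away from zero and satisfy 1. Let $z_a$ be their barycenters.

On the set $\mathcal K=\{(k_a):k_a\ge0,\ \sum_ap_ak_a=1\}$, minimize $\sum_ap_a\nu k_a^2$ subject to
$$\nu k_a=1,\qquad\int yk_a\,d\nu=z_a,\qquad\nu k_a^2\le2N\quad\text{for all }a.$$
A minimizer exists by the Hilbert space projection theorem. The point $k^0$ satisfies the inequalities strictly. Its moment vector lies in the relative interior of the moment image of $\mathcal K$, because $k^0+t(k^0-k)\in\mathcal K$ for each $k\in\mathcal K$ and small $t>0$. Hence these finitely many constraints admit Lagrange multipliers.

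The minimizer therefore minimizes $\sum_ap_a\nu(\tfrac12\tau_ak_a^2-\varphi_ak_a)$ over $\mathcal K$, for some $\tau_a>0$ and affine $\varphi_a$. Pointwise minimization gives the formula in 2, where $g(y)$ is the unique root $t$ of
$$\sum_ap_a[\varphi_a(y)-t]_+/\tau_a=1.$$
The left side is convex in $(y,t)$, and its sublevel set at level 1 is the epigraph of $g$. So $g$ is convex.

Thus $k_a$ is concave on the compact convex set $\Upsilon_a=\{y\in\Upsilon:\varphi_a\ge g\}$ and vanishes elsewhere. Let $\bar k=k_a(y_0)$ be its maximum, so that $\bar k\,\nu(\Upsilon_a)\ge1$. On $\frac12(y_0+\Upsilon_a)$ we have $k_a\ge\bar k/2$. By (2),
$$2N\ge\nu k_a^2\ge c\bar k^2\nu(\Upsilon_a)\ge c\bar k.$$
Finally, let $\max_{\Upsilon_a}|\ell|=|\ell(y_1)|=1$ with $y_1\in\Upsilon_a$. On $\frac34y_1+\frac18y_0+\frac18\Upsilon_a$ we have $|\ell|\ge\frac12$ and $k_a\ge\bar k/8$. By (2) again, $\|\ell\|_a^2\ge c\bar k\,\nu(\Upsilon_a)\ge c$. ∎

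## 6. Main stability result

For each level $j\ge1$, choose $(x_j,\pi_j)$ within $2^{-j}$ of the infimum in (4) for $N=2^j$. Apply Lemma 3 with $\eta=2^{-j}$, and call the resulting index set $\mathcal A_j$. Put $Z_j=z_a$ on $A_a$ for $a\in\mathcal A_j$, and $\Delta_j=|[Z_j-G(x_j,\cdot)]_+|$. Then
$$f(x_j)+\Lambda[\mu\Delta_j-\varepsilon]_+\le v+e_j,\qquad e_j:=e(2^j)+(\Lambda+1)2^{-j}.\tag{5}$$

We combine the levels so that coarse couplings absorb the sampling noise left by fine ones. Given constants $K\ge1$, $\gamma\in(0,1)$ and a starting level $j_0\ge1$, let $J$ be the largest integer with $2^J\le\gamma n/\log n$. Put
$$\omega_j=\sqrt{j2^j/n},\qquad\theta_j=K\omega_j\quad(j_0\le j<J),\qquad\theta_J=1-\sum_{j_0\le j<J}\theta_j.$$
Sums weighted by $\theta_j$ run over $j_0\le j\le J$.

Let $3\mid n$. Split the sample into three equal blocks with empirical marginals $\mu^s,\nu^s$, $s=1,2,3$, and put $p_a^s=\mu^s(A_a)$. For each concave $u:\mathbb R^d\to\mathbb R$, fix affine functions $\ell_a\ge u$ with $\ell_a(z_a)=u(z_a)$. Define the nonnegative *slacks*
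$$S_j^{st}(u)=\sum_{a\in\mathcal A_j}p_a^s\,\nu^t\big(k_a(\ell_a-u)\big),\qquad S_j=\frac16\sum_{s\ne t}S_j^{st},\qquad S=\sum_j\theta_jS_j,$$
and the linear functional
$$M(u)=\nu_nu-\sum_j\theta_j\,\mu_n\big(u(Z_j)\big).$$
For deterministic $u$, independence of the blocks gives
$$\mathbb ES_j(u)=\mu\big(u(Z_j)\big)-\nu u.\tag{6}$$

**Theorem 4.** There are $K,\gamma,C$, independent of $j_0$, with the following property. For all large $n$ divisible by 3, we have $0\le\theta_j\le C\omega_j$. Moreover, with probability at least $1-Ce^{-j_0}-3/n$, all concave $u,u'$ satisfy
$$M(u)\le M(u')+2S(u')+C\omega_{j_0}\sup_\Upsilon|u-u'|.\tag{7}$$

Only the slack of the reference utility $u'$ appears in (7). So $u$ may depend arbitrarily on the sample.

**Proof.** Until the last step, the constants do not depend on $K,\gamma,j_0$. We take $K\sqrt\gamma$ so small that $\theta_J\ge1/2$.

*Step 1: good blocks.* Put $b_j^s=\sum_{a\in\mathcal A_j}p_a^sk_a$ and $\delta_j=C_1\sqrt{2^j\log n/n}$. Call block $s$ *good* if, for all $j\le J$, all $a\in\mathcal A_j$ and all affine $\ell,\ell'$,
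$$\sup_\Upsilon|b_j^s-1|\le\delta_j,\qquad|(\nu^s-\nu)(k_a\ell\ell')|\le\delta_j\|\ell\|_a\|\ell'\|_a.\tag{8}$$
For large $C_1$, each block is good with probability at least $1-1/n$.

To see this, fix a $\|\cdot\|_a$-orthonormal basis of the affine functions for each $a$. For fixed $y$, or fixed $a$ and basis elements, (8) concerns averages of i.i.d. variables. By Lemma 3, their absolute values and second moments are at most $C2^j$. By part 2 of the lemma, the vector $(k_a(y))_a$ is determined up to $1/n$ by the position of $(y,g(y))$ relative to polynomially many (in $n$) hyperplanes of $\mathbb R^{d+1}$. Hence only polynomially many points $y$ need be tested. Bernstein's inequality and a union bound prove the claim.

We choose $\gamma$ so small that $\delta:=C_1\sqrt\gamma\le1/2$. Then $\delta_j\le\delta$ and $\sum_{j\le J}\delta_j\le4\delta$.

*Step 2: regression operators.* Let blocks $s\ne t$ be good. In this step, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu^t$. Let $R_a^th$ be the affine function $\ell$ minimizing $\nu^t(k_a(h-\ell)^2)$. From $\nu^t(k_a\ell^2)=\nu^t(k_a\ell h)$, (8) and part 3 of Lemma 3, we obtain
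$$\|R_a^th\|_a^2\le2\nu^t(k_ah^2),\qquad\|R_a^th\|_a\le C\nu^t(k_a|h|).\tag{9}$$
Define
$$T_j^{st}h=\frac1{b_j^s}\sum_{a\in\mathcal A_j}p_a^sk_aR_a^th.$$
These operators have three properties.

- **(T1)** By Jensen's inequality and the projection property of $R_a^t$, we have $\|T_j^{st}h\|_2^2\le\frac{1+\delta_j}{1-\delta_j}\|h\|_2^2$. Hence all products $T_J^{st}\cdots T_j^{st}$ have norm at most $C$ on $L^2(\nu^t)$.
- **(T2)** Call $k_a\ell/b_j^s$ an *atom of level $j$* if $a\in\mathcal A_j$ and $\ell$ is a basis element. There are at most $C2^{jd}$ atoms, each with $L^2$ norm at most $C2^{j/2}$. By (9), $T_j^{st}h$ is a combination of them whose absolute coefficients sum to at most $C\|h\|_1$.
- **(T3)** For concave $u$, we have $\|u-T_j^{st}u\|_1\le CS_j^{st}(u)$. This follows from (9) and $u-R_a^tu=(R_a^t-I)(\ell_a-u)$.

*Step 3: isolating the noise.* Since $\nu(k_a\ell_a)=u(z_a)$,
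$$\nu^tu-\mu^s\big(u(Z_j)\big)+S_j^{st}(u)=\nu^t\big((1-b_j^s)u\big)+\sum_{a\in\mathcal A_j}p_a^s(\nu^t-\nu)(k_a\ell_a).$$
Let $\sigma$ be the third block, and let all blocks be good. We have $\ell_a-R_a^\sigma u=R_a^\sigma(\ell_a-u)$. By (8) and (9), replacing $\ell_a$ by $R_a^\sigma u$ changes the last sum by at most $C\delta S_j^{s\sigma}(u)$. Multiply by $\theta_j$, sum over $j$, and average over $s\ne t$. This gives
$$\Big|M(u)+S(u)-\frac16\sum_{s\ne t}(\mathcal N'_{st}+\mathcal N''_{st})u\Big|\le C\delta S(u),\tag{10}$$
with the linear functionals
$$\mathcal N'_{st}h=\sum_j\theta_j\nu^t\big((1-b_j^s)h\big),\qquad\mathcal N''_{st}h=\sum_j\theta_j\sum_{a\in\mathcal A_j}p_a^s(\nu^t-\nu)(k_aR_a^\sigma h).$$

*Step 4: bounding the noise.* We treat the two types of functional together.

- For $\mathcal N=\mathcal N'_{st}$, condition on blocks $t,\sigma$, put $T_j=T_j^{\sigma t}$, and take norms with respect to $\nu^t$.
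- For $\mathcal N=\mathcal N''_{st}$, condition on blocks $s,\sigma$, put $T_j=T_j^{s\sigma}$, and take norms with respect to $\nu^\sigma$.

In both cases the conditioning fixes the operators $T_j$ and their atoms. Suppose the two conditioning blocks are good. For fixed $h$, the variable $\mathcal Nh$ is a centered i.i.d. average over the remaining block. We claim that its summands have variance at most $C\|h\|_2^2$ and absolute value at most $C2^{J/2}\|h\|_2$.

Since $\sum_j\theta_j=1$, it suffices to check this level by level. In the first case, the uncentered summand is $-\nu^t(k_ah)$ on $A_a$. Its square is at most $2\nu^t(k_ah^2)$, and we use $\sum_ap_ak_a=1$ and $k_a\le C2^j$. In the second case, it is $\sum_ap_a^sk_aR_a^\sigma h$. Its square is at most $2\sum_ap_a^sk_a(R_a^\sigma h)^2$, and we use (9) and part 3 of Lemma 3.

Because $J2^J\le Cn$, Bernstein's inequality gives, for $j\le J$,
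$$|\mathcal Nh|\le C\sqrt{j/n}\,\|h\|_2$$
except with conditional probability $2e^{-(d+1)j}$. Apply this to $h=T_J\cdots T_{j+1}\phi$ for every atom $\phi$ of every level $j\in[j_0,J]$. By (T1) and (T2), except with probability $Ce^{-j_0}$,
$$|\mathcal NT_J\cdots T_jh|\le C\omega_j\|h\|_1\qquad\text{for all }h\text{ and all }j_0\le j\le J.\tag{11}$$
If all three blocks are good, (8) and (9) also give $|\mathcal Nh|\le C\delta\|h\|_1$ for all $h$.

*Step 5: telescoping.* Apply $\mathcal N$ to the decomposition of $u-u'$ given by
$$I=(I-T_J)+\sum_{j=j_0}^{J-1}T_J\cdots T_{j+1}(I-T_j)+T_J\cdots T_{j_0}.$$
Using Step 4, (T3), $\omega_{j+1}\le2\theta_j/K$ for $j<J$, and $\theta_J\ge1/2$, we obtain
$$|\mathcal N(u-u')|\le C(\delta+K^{-1})\big(S(u)+S(u')\big)+C\omega_{j_0}\sup_\Upsilon|u-u'|.$$
Together with (10), this yields
$$M(u)-M(u')\le S(u')-S(u)+C_2(\delta+K^{-1})\big(S(u)+S(u')\big)+C\omega_{j_0}\sup_\Upsilon|u-u'|.$$
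Choose $K$ large and then $\gamma$ small, so that $C_2(\delta+K^{-1})\le1$. This proves (7). Finally, $\omega_J\ge c\sqrt\gamma$ for large $n$, so $\theta_J\le C\omega_J$. ∎

## 7. Limit theorems for empirical approximations

**Theorem 5 (rate).** Under (A1)–(A3),
$$-O_P(n^{-1/2})\le v_n-v\le C\sum_{2\le2^j\le n/\log n}\sqrt{j2^j/n}\;e(2^j)+O_P(n^{-1/2}).\tag{12}$$
Under independent sampling, moreover,
$$v_n-v\ge e(n)-O_P(n^{-1/2}).\tag{13}$$

Put $\kappa=\sup\{b:e(N)=O(N^{-b})\}$. Under independent sampling, the theorem gives
$$\sup\{b\le\tfrac12:v_n-v=O_P(n^{-b})\}=\min\{\kappa,\tfrac12\}.$$
If in addition $e(N)\asymp N^{-\kappa}$ with $0<\kappa<1/2$, then $cn^{-\kappa}\le v_n-v\le C(\log n/n)^\kappa$ with probability tending to one.

**Proof.** We may replace $v_n$ by $\tilde v_n$. Let $(\hat x,\hat w)$, with $\hat w=(\hat\lambda,\hat u)$, be a measurable saddle point of $L_n$. For $w=(\lambda,u)\in\mathcal W^*$,
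$$\tilde v_n\ge L_n(\hat x,w)\ge v+(L_n-L)(\hat x,w).\tag{14}$$
For fixed $u$, the functions $u(Y)-u(G(x,\xi))$ are uniformly Lipschitz in $x\in D$. They form a Donsker class [17, Example 19.7]. This gives the left inequality in (12).

For the upper bound we may assume $3\mid n$, since deleting two observations changes $\tilde v_n$ by $O(1/n)$. Put
$$H(w)=\sum_j\theta_j\big[f(x_j)+\lambda(\mu_n\Delta_j-\varepsilon)\big]+M(u),\qquad\zeta=\sum_j\theta_j(\mu_n-\mu)\Delta_j.$$
Then $\mathbb E\zeta^2\le C/n$. Since $u(Z_j)-u(G(x_j,\cdot))\le\lambda\Delta_j$ for $(\lambda,u)\in\mathcal W$,
$$\tilde v_n\le\sum_j\theta_jL_n(x_j,\hat w)\le H(\hat w).\tag{15}$$
Now use (5), and (7) with $u'=0$. With probability at least $1-Ce^{-j_0}-3/n$,
$$\tilde v_n-v\le\sum_j\theta_je_j+\Lambda|\zeta|+C\omega_{j_0}.$$
This proves (12), because $j_0$ is arbitrary, $\theta_j\le C\omega_j$, and $\sum_j\omega_j2^{-j}\le Cn^{-1/2}$.

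For (13), let $(\hat\pi_{il})$ be a measurable optimal matrix from Proposition 1 at $\hat x$. We average over the sample:
$$x^\circ=\mathbb E\hat x,\qquad\pi=\mathbb E\sum_{i,l}\hat\pi_{il}\,\delta_{(\xi_i,Y_l)}.$$
Then $\pi$ couples $\mu$ and $\nu$. Each $(\xi_i,Y_l)$ has law $\mu\otimes\nu$ and $\hat\pi_{il}\le1/n$, so $\pi\in\Pi_n$. For every $a$ as in (3),
$$\mathbb E_\pi\big[a(\xi)^\top(Y-G(x^\circ,\xi))\big]\le\mathbb E\mathbb D_n(\hat x)+\frac1n\sum_i\mathbb E\big[a(\xi_i)^\top(G(\hat x,\xi_i)-G(x^\circ,\xi_i))\big].$$
By concavity and Lipschitz continuity of $G$, the last term is at most
$$\frac Cn\sum_i\mathbb E\big|\mathbb E(\hat x\mid\xi_i)-x^\circ\big|.$$
The vectors $\mathbb E(\hat x\mid\xi_i)-x^\circ$ are projections of $\hat x-x^\circ$ onto mutually orthogonal subspaces of $L^2$. By the Cauchy–Schwarz and Bessel inequalities, the term is at most $Cn^{-1/2}$.

Hence $\Delta(x^\circ,\pi)\le\mathbb E\mathbb D_n(\hat x)+Cn^{-1/2}$, and Jensen's inequality gives
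$$v+e(n)\le\mathbb E\tilde v_n+Cn^{-1/2}.\tag{16}$$
Changing one observation changes $\tilde v_n$ by at most $C/n$. So $\operatorname{Var}\tilde v_n\le C/n$ by the Efron–Stein inequality, and (13) follows. ∎

The proof of (16) does not use independence among the $Y_l$. The bias bound therefore persists for randomized quasi-Monte Carlo benchmark scenarios, provided each has law $\nu$ and they are independent of the $\xi_i$.

**Theorem 6 (limit theorem).** Assume (A1)–(A3), let (1) have a unique solution $x^*$, and suppose that
$$\sum_{j\ge1}\sqrt{j2^j}\;e(2^j)<\infty.\tag{17}$$
Then
$$\sqrt n\,(v_n-v)\xrightarrow{d}\sup_{(\lambda,u)\in\mathcal W^*}\mathbb G(u).$$
Here $\mathbb G$ is the centered Gaussian process with the covariances of the variables $u(Y)-u(G(x^*,\xi))$. The supremum is taken over a countable dense subset of $\mathcal W^*$ and is a.s. finite.

Conversely, under (A1)–(A3) and independent sampling, $v_n-v=O_P(n^{-1/2})$ implies $e(N)=O(N^{-1/2})$.

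If the shadow utility is unique on $\Upsilon\cup G(x^*,\Xi)$ up to a constant, the limit is normal.

**Proof.** The converse follows from (13). For the limit we may again assume $3\mid n$. Put
$$V_n=\sqrt n(\tilde v_n-v),\qquad\mathbb G_n(w)=\sqrt n(L_n-L)(x^*,w).$$
Below, $F$ denotes a finite subset of the countable dense set.

By compactness, $L_n\to L$ uniformly on $D\times\mathcal W$ a.s. Hence $\hat x\to x^*$, and all cluster points of $\hat w$ lie in $\mathcal W^*$. By (14) and asymptotic equicontinuity of the Donsker class used there,
$$V_n\ge\max_F\mathbb G_n-o_P(1)\qquad\text{for every }F.\tag{18}$$

For the reverse estimate, fix $j_0$ and $\rho>0$. Choose $F$ so that, with probability tending to one, some $w=(\lambda,u)\in F$ satisfies $|\hat\lambda-\lambda|+\sup_\Upsilon|\hat u-u|\le\rho$. For $w\in F$ define
$$Q_j(w)=\mu_n\big(\lambda\Delta_j-u(Z_j)+u(G(x_j,\cdot))\big)+S_j(u)+\big(L(x_j,w)-v\big).$$
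All three terms are nonnegative. By (6) and (5),
$$0\le\mathbb EQ_j(w)=f(x_j)+\lambda(\mu\Delta_j-\varepsilon)-v\le e_j.\tag{19}$$
Also $f(x_j)+\hat\lambda(\mu\Delta_j-\varepsilon)\le v+e_j$ by (5). Subtracting gives $(\hat\lambda-\lambda)(\mu\Delta_j-\varepsilon)\le e_j$. For the element $w\in F$ close to $\hat w$, on the event of Theorem 4, we therefore have
$$H(\hat w)\le H(w)+2S(u)+\sum_j\theta_je_j+\rho\big(|\zeta|+C\omega_{j_0}\big).$$
By the definitions,
$$H(w)+2S(u)-v\le\sum_j\theta_j\big[(L_n-L)(x_j,w)+2Q_j(w)\big].$$
Thus (15) yields, with probability at least $1-Ce^{-j_0}-o(1)$,
$$V_n\le\max_{w\in F}\sqrt n\sum_j\theta_j\big[(L_n-L)(x_j,w)+2Q_j(w)+e_j\big]+\rho\big(\sqrt n|\zeta|+C\sqrt{j_02^{j_0}}\big).\tag{20}$$

Since $e_j\to0$, the $x_j$ form a minimizing sequence for the penalized problem, so $x_j\to x^*$. For fixed $j$ we have $\theta_j\to0$ as $n\to\infty$. Therefore
$$\Big\|\sqrt n\sum_j\theta_j(L_n-L)(x_j,w)-\mathbb G_n(w)\Big\|_{L^2}\le C\sum_j\theta_j|x_j-x^*|\to0.$$
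Next, $\mathbb E|Q_j-\mathbb EQ_j|\le2e_j$ by (19). For fixed $j$, this quantity tends to zero by the law of large numbers. Since $\sqrt n\,\theta_j\le C\sqrt{j2^j}$, condition (17) and dominated convergence give
$$\sqrt n\sum_j\theta_j\big(2Q_j(w)+e_j\big)\le C\sum_{j\ge j_0}\sqrt{j2^j}\,e_j+o_P(1).$$
Given $\eta>0$, choose first $j_0$ large and then $\rho$ small. By (20), there is a finite set $F$ with
$$\limsup_n\mathbb P\big(V_n>\max_F\mathbb G_n+\eta\big)\le\eta.\tag{21}$$

Let $V=\sup\mathbb G$. Apply the finite-dimensional central limit theorem to (21), and to (18) along finite sets exhausting the dense subset. For $F$ as in (21) and every $t$,
$$\mathbb P\big(\max_F\mathbb G<t-\eta\big)-\eta\le\liminf_n\mathbb P(V_n\le t)\le\limsup_n\mathbb P(V_n\le t)\le\mathbb P(V\le t).$$
Letting $t\to\infty$ and then $\eta\to0$ shows that $V<\infty$ a.s. Since $\max_F\mathbb G\le V$, letting $\eta\to0$ at continuity points $t$ proves $V_n\xrightarrow{d}V$. ∎

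## 8. Estimates of the excess and examples

A single shadow utility bounds the excess from below, and a single coupling bounds it from above. Call $\pi$ *optimal* if $\Delta(x^*,\pi)\le\varepsilon$ for some solution $x^*$ of (1).

**Proposition 7.** Assume (A1)–(A3).

1. Let a shadow utility be $C^2$ near an interior point of $\Upsilon$, with Hessian of rank at least $r\ge1$ at that point. Then $e(N)\ge cN^{-2/r}$.
2. Let an optimal coupling have a density in $L^p(\mu\otimes\nu)$, where $1<p\le2$. Then $e(N)\le CN^{1-p}$.
3. Let $q$ have bounded variation on $\mathbb R^d$, and let $r>0$. Suppose an optimal coupling satisfies, for a.e. $\xi$,
$$\pi\big(Y\in B(y,h)\mid\xi\big)\le Ch^{-r}\nu(B(y,h))\qquad(y\in\Upsilon,\ 0<h\le1).$$
Then $e(N)\le CN^{-2/r}$.

So (17) holds in every dimension if $p>3/2$ in part 2, or if $r<4$ in part 3.

**Proof.** 1. Let $w=(\lambda,u)$ be the dual solution in question. For $x\in D$ and $\pi\in\Pi_N$, let $\ell_\xi\ge u$ be a measurable choice of supporting affine function at $\mathbb E_\pi(Y\mid\xi)$. Then
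$$f(x)+\Lambda[\Delta(x,\pi)-\varepsilon]_+\ge L(x,w)+\mathbb E_\pi[\ell_\xi(Y)-u(Y)],$$
and $L(x,w)\ge v$. On a small ball $B\subset\Upsilon$, the function $u$ is strongly concave along the translates of an $r$-dimensional subspace. The set $\{y\in B:\ell_\xi-u\le t\}$ meets each translate in a set of diameter at most $C\sqrt t$. Hence
$$\pi\big(Y\in B,\ \ell_\xi(Y)-u(Y)\le t\big)\le CNt^{r/2}.$$
For $t=cN^{-2/r}$ this is at most $\nu(B)/2$. The last expectation is then at least $t\nu(B)/2$.

2. Let $k$ be the density and put $k'=(1-1/N)\min\{k,N\}$. The mass $t$ lost in this way lies in $[1/N,CN^{1-p}]$. Let $\beta_1(\xi),\beta_2(y)\in[0,1]$ be the deficits of the marginal densities of $k'$. Then $k'+\beta_1\beta_2/t$ is the density of a coupling in $\Pi_{2N}$, within $2t$ of $k$ in $L^1$. By (3), its cost $\Delta(x^*,\cdot)$ is at most $\varepsilon+Ct$.

3. For $h\le1/2$, let $\chi$ be the probability density proportional to $[1-|z|/h]_+^b$, where $b=d+\alpha$. Let $W$ be $Y$ plus independent noise with density $\chi$. Given $(\xi,Y,W)$, draw $Y'$ from the conditional law of $Y$ given $W$. Then $Y'\sim\nu$ and $\mathbb E(W\mid\xi)=\mathbb E(Y\mid\xi)$. Hence
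$$\mathbb E|\mathbb E(Y'-Y\mid\xi)|\le\mathbb E|\mathbb E(Y'\mid W)-W|=\int\Big|\int z\chi(z)\big(q(w+z)-q(w)\big)dz\Big|\,dw\le Ch^2.$$
The $\nu$-density of $Y'$ given $Y=y$ is
$$k_h(y,y')=\int\frac{\chi(w-y)\chi(w-y')}{\nu(\chi(w-\cdot))}\,dw.$$
For $|w-y'|<h$, put $\varrho=1-\operatorname{dist}(w,\Upsilon)/h$. The numerator is at most $Ch^{-2d}\varrho^{2b}$. Contract $B(y',2h)\cap\Upsilon$ by the factor $\varrho/8$ towards the point of $\Upsilon$ nearest to $w$. On the image, $\chi(w-\cdot)\ge ch^{-d}\varrho^b$. By (2), the denominator is at least $ch^{-d}\varrho^{2b}\nu(B(y',2h))$. Therefore
$$k_h(y,y')\le C\,\mathbf 1\{|y-y'|<2h\}\big/\nu(B(y',2h)).$$
So the law of $(\xi,Y')$ has density at most $Ch^{-r}$ and cost at most $\varepsilon+Ch^2$. Take $h$ of order $N^{-1/r}$. ∎

**Example 1 (the rate depends on the rank).** Let $Y$ and $U$ be independent and uniform on $[-1,1]^d$, and let $1\le r\le d$. Define $\xi$ as follows.

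- For $l\le r$, put $\xi_l=U_l$ if $|U_l|\le\frac12$, and $\xi_l=\frac34\operatorname{sign}U_l$ otherwise.
- For $l>r$, put $\xi_l=U_l/2$.

Consider $\min\{x:|x|\le\frac18,\ \xi+x\mathbf 1\succeq Y\}$, with $\Lambda\ge3/2$.

A martingale coupling is obtained coordinatewise. For $l\le r$, use the law of $(\xi_l,U_l)$. For $l>r$, give $Y_l$ the conditional density $1+2\xi_l\operatorname{sign}y$ relative to the uniform law. So (A3) holds, the unique solution is $x^*=0$, and part 3 of Proposition 7 applies.

Let $u_0(0)=0$ and $u_0'(t)=1-\max\{-\frac12,\min\{t,\frac12\}\}$. The utility $u(z)=\frac1r\sum_{l\le r}u_0(z_l)$ satisfies $\mathbb Eu(\xi)=\mathbb Eu(Y)$ and $\mathbb E[\mathbf 1^\top\nabla u(\xi)]=1$. It is thus a shadow utility, with Hessian rank $r$ at the origin.

Hence $e(N)\asymp N^{-2/r}$. For $r\le3$ the limit theorem holds for every $d\ge r$. For $r\ge5$ the error is $n^{-2/r}$, up to a factor $(\log n)^{2/r}$.

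**Example 2 (independent criteria).** Assume (A1)–(A3) with $\varepsilon=0$ and a unique solution $x^*$. Let $X=G(x^*,\xi)$ and $Y$ each have independent components. Write $F^{(2)}_Z(\eta)=\mathbb E[\eta-Z]_+$. Suppose there are nonempty finite sets $T_l$ such that
$$F^{(2)}_{Y_l}(\eta)-F^{(2)}_{X_l}(\eta)\ge c\operatorname{dist}(\eta,T_l)^2\qquad\text{on the support of }Y_l.$$
This allows all $d$ scalar constraints to be active at once.

Partition $\operatorname{supp}Y_l\setminus T_l$ into intervals $I$ with $|I|\le c'\operatorname{dist}(I,T_l)$ and lengths decreasing geometrically towards $T_l$. Let $Z_l$ be the conditional mean of $Y_l$ given its interval. Then $F^{(2)}_{Y_l}-F^{(2)}_{Z_l}$ is at most $C|I|^2$ on $I$ and vanishes outside the intervals. So $X_l\succeq Z_l$ for small $c'$.

Couple $X_l$ to $Z_l$ by Strassen's theorem, and then $Z_l$ to $Y_l$, independently in $l$. The resulting optimal coupling has density $k\le1/\nu(Q)$ when $y$ lies in a product $Q$ of the intervals. Therefore
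$$\int k^p\,d(\mu\otimes\nu)\le\sum_Q\nu(Q)^{2-p}<\infty\qquad(1<p<2).$$
By part 2 of Proposition 7, Theorem 6 applies for any number of criteria.

## Conclusions

- Under (A1)–(A3) and independent sampling, the excess $e$ determines the polynomial rate of the empirical optimal value, down to $n^{-1/2}$.
- For such models with a unique solution, the $\sqrt n$ limit theorem extends to the full multivariate order when $e(N)$ decays slightly faster than $N^{-1/2}$. It fails unless $e(N)=O(N^{-1/2})$.
- The logarithmic gap at this threshold remains open. Unbounded benchmarks and limit laws for nonunique solutions are not treated here.
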